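# The Requisite Variety of Heredity for Populations in Varying Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heredity lets a population exploit the correlations of its environment, but a parent can hand down only finitely many states. We ask what these states are worth in the model of Rivoire and Leibler, for organisms with many traits, each facing an independent copy of a Markov environment. Without sensors, and for all multiplication rates, we bound the gain in growth rate by a function derived from Wyner's common information. In the limit of many traits the bound is attained in Kelly's horse races and, under an explicit matching condition, by blind variation under finite selection. For finite chains with positive transition probabilities, it lies strictly above the information bottleneck, which governs a single investor, whenever the latter is neither zero nor saturated. In a Gaussian model with correlation $\rho$, we find at every strength of selection the memory per trait that blind inheritance needs for optimal growth. It is $\operatorname{artanh}\rho$ under strong selection, infinite under intermediate selection, and zero under weak selection. We also obtain exact many-trait formulas with sensors and arbitrary multiplication rates, when parents know the environment they lived through and the signals are either common to the population or act each on one trait.

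## I. Introduction

A population in a varying environment draws on two sources of information, its surroundings and its ancestors. Since Kelly's analysis of gambling [1], information has been valued by the increase in long-term growth rate that it permits, and this approach has been carried over to biology [2,3]. Rivoire and Leibler [4] placed both sources in one model. In its simplest limit, inherited information is worth the mutual information between successive environments. They also found that a population is not equivalent to an investor: a signal whose noise differs between individuals can be worth more than its mutual information. Later work extended this finding [5], solved a Gaussian version of the model [6], and compared modes of phenotypic switching [7].

The cost of implementing a strategy was left in [4] as the principal open problem. For heredity, the most elementary cost is what Ashby called variety [8], the number of states that can be handed down. For a single decision maker, the trade-off between variety and growth is known. It was computed by Erkip and Cover [9] and coincides with the information bottleneck [10]: the memory should keep those features of the past that best predict the future. This principle and its lossless limit now serve as normative theories of biological memory [11,12].

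We show here that populations obey a different law. A parent can give different states to different offspring, and selection then amplifies the states that happen to suit the next environment. The memory of a surviving lineage is thus correlated with the future beyond what the past explains. The exact accounting of this effect replaces the information bottleneck by a trade-off that saturates at Wyner's common information [13]. In a symmetric two-state environment with correlation $\rho$, the first nats of memory are worth $\rho$ each to a population with many traits, and at most $\rho^2$ to an investor. The population does not even need to observe its environment to achieve this.

The functions that appear are familiar in communication theory. They describe the Gray–Wyner network [14] and have been evaluated for Gaussian [15] and binary [16] sources. Our constructions use the likelihood encoder of channel synthesis [17]. That a process can be generated with less memory than is needed to predict it was stressed by Löhr and Ay [18]. Growth has also been related to rate-distortion theory [19]. What we add is the coding theorem that makes these functions the value of a limited heredity, its extension to blind inheritance and to sensors, and a transition at which the required heredity becomes infinite.

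The model and its fitness function are defined in Secs. II and III. Sec. IV treats horse races, and Sec. V compares populations with investors. Sec. VI allows general multiplication rates, and Sec. VII adds acquired information. Proofs are given in the appendices.

## II. Model

The environment consists of $n$ factors, $\mathbf x_t=(x_{t,1},\dots,x_{t,n})$. They are independent copies of a stationary ergodic Markov chain with stationary law $p$. We write $(S,X)$ for two successive states of one factor. An individual has one trait per factor, $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)$, and its expected number of offspring is

$$f(\boldsymbol\sigma;\mathbf x)=\prod_{j=1}^n f(\sigma_j;x_j).$$

Here $f\ge0$, and every $x$ admits some $\sigma$ with $f(\sigma;x)>0$. Bold letters always denote $n$-tuples, to which single-trait laws and functions are extended by taking products. States and traits range over finite sets, except in the Gaussian model of Sec. VI. Logarithms are natural.

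**Equation for the mean population size –** An individual receives from its parent only a heritable state $\gamma$, which takes $M$ values. A strategy $\pi(\boldsymbol\sigma,\gamma'|\gamma)$ is the joint law of its phenotype and of the state that it transmits. Given the environmental sequence, the mean numbers of individuals obey

$$\mathcal N_t(\gamma')=\sum_{\gamma,\boldsymbol\sigma}f(\boldsymbol\sigma;\mathbf x_t)\,\pi(\boldsymbol\sigma,\gamma'|\gamma)\,\mathcal N_{t-1}(\gamma),\qquad \mathcal N_0\equiv 1/M. \tag{1}$$

This is the model of [4] without sensors, for types $(\boldsymbol\sigma,\gamma')$ of which only the second part is inherited. The *variety* per trait is $(\ln M)/n$.

**Three kinds of inheritance –** We call the strategies of Eq. (1) *blind*, because they never consult the environment. In an *informed* strategy, $\gamma'$ may also depend on $\mathbf x_t$, which is revealed after the phenotype has been chosen. This is an idealized Lamarckian inheritance. In a *centralized* strategy, the whole population shares one state, which is updated, possibly at random, from its previous value and $\mathbf x_t$. This describes an investor with a finite memory.

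## III. Fitness and optimization

As in [4], fitness is the growth rate

$$\Lambda(\pi)=\lim_{t\to\infty}\frac1t\,\mathbb E\ln|\mathcal N_t|,\qquad |\mathcal N_t|=\sum_\gamma \mathcal N_t(\gamma).$$

The limit exists by subadditivity [20]. For centralized strategies we take the upper limit and also average over the updates.

**Growth without heredity –** Take $n=M=1$. Let $\pi_0(\sigma)$ be an optimal strategy, $w(x)=\sum_\sigma\pi_0(\sigma)f(\sigma;x)$ its mean multiplication rate, and $\Lambda_0=\mathbb E\ln w(X)$. The Kuhn–Tucker conditions [21] state that the relative rates $g(\sigma;x)=f(\sigma;x)/w(x)$ satisfy

$$\mathbb E\,g(\sigma;X)\le1\quad\text{for every }\sigma, \tag{2}$$

with equality on the support of $\pi_0$. We call $\sigma$ *neutral* when equality holds.

**Two basic questions –** The value of a variety $R$ is

$$\mathcal I(R)=\sup\Big\{\tfrac1n\Lambda(\pi)-\Lambda_0\ :\ n\ge1,\ \pi\text{ blind},\ M\le e^{nR}\Big\}.$$

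The *requisite variety* is $R^*=\inf\{R:\mathcal I(R)=\sup_{R'}\mathcal I(R')\}$, with $R^*=\infty$ if this set is empty. We ask:

- (Q1) What is $\mathcal I(R)$, and which strategies achieve it?
- (Q2) What is $R^*$?

## IV. Horse races and common information

In a horse race, only the phenotype $\sigma=x$ survives in state $x$. A surviving parent can then read the environment off its own phenotype, so blind and informed strategies are equivalent. With unlimited heredity, the value of inherited information is $I(S;X)$ [4].

**Value of a limited heredity –** For a random variable $U$ jointly distributed with $(S,X)$, put

$$\Delta(U)=I(S;X)-I(S;X|U)=I(U;X)-I(U;X|S)=I(U;S)+I(U;X)-I(U;S,X),$$

$$V(R)=\sup\{\Delta(U):I(U;S,X)\le R\}. \tag{3}$$

The function $V$ is nondecreasing and satisfies $0\le V(R)\le R$. It is concave, since one may choose at random between two variables and record the choice in $U$. It is therefore 1-Lipschitz. For finite chains the supremum is attained by a $U$ with finitely many values, by Carathéodory's theorem and compactness.

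**Theorem 1.** *For a horse race, $\mathcal I(R)=V(R)$ for all $R\ge0$. In particular, the requisite variety is Wyner's common information of two successive environments,*

$$R^*=C(S;X)\equiv\min\{I(U;S,X):\ S\text{ and }X\text{ are independent given }U\}.$$

This is a special case of Theorem 3 below.

**Optimal strategy –** Let $Q$ be the joint law of $(U,S,X)$ for an optimal $U$. The heritable states are about $e^{nR}$ words $\mathbf u$, drawn at random once and for all. A parent that survived $\mathbf s$ transmits $\mathbf u$ with probability proportional to $Q(\mathbf s|\mathbf u)$, and its offspring bets essentially according to $Q(\mathbf x|\mathbf u)$. Growth is carried by a fraction $e^{-nI(U;X|S)}$ of the offspring, those whose word also fits the coming environment. Each of them gains a factor $e^{nI(U;X)}$, and the product of the two factors is $e^{n\Delta(U)}$.

**Price of a nat –** Let $\eta=\sup_{R>0}V(R)/R$ be the initial slope of $V$. By a theorem of Nair [22], $\eta$ is the least nonnegative number for which the hypercontractive inequality

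$$\mathbb E[\varphi(S)\psi(X)]\le\|\varphi\|_{1+\eta}\,\|\psi\|_{1+\eta}$$

holds for all $\varphi,\psi\ge0$. Suppose that maintaining $M$ heritable states lowers the growth rate by $c\ln M$. Then heredity is advantageous for some number of traits if and only if $c<\eta$.

## V. Individual stochasticity and the information bottleneck

A centralized memory can be correlated with the future only through the past. Its value is therefore governed by Eq. (3) with the added constraint $I(U;X|S)=0$:

$$V_c(R)=\sup\{I(U;X):\ I(U;S)\le R,\ I(U;X|S)=0\}.$$

This is the information bottleneck. It bounds the gain per trait of centralized strategies for every $f$ (Appendix A) and is attained in horse races [9]. It is concave, and clearly $V_c\le V$.

**Theorem 2.** *Suppose that the chain is finite and all its transition probabilities are positive. Then $V(R)>V_c(R)$ whenever $0<V_c(R)<I(S;X)$.*

The proof is in Appendix C. Its mechanism is that a small correlation of the memory with the future costs only at second order, while it pays at first order.

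The difference can be large (Table I). For a two-state horse race with $\rho=0.1$, an investor needs one bit per trait to reach the optimal growth rate, and a population needs $0.14$ bit. The source of the advantage is the one identified in [4] for sensors, namely randomness that is independent between individuals. Here it resides in the mechanism of inheritance.

| | Centralized bound $V_c$ | Population bound $V$ |
|---|---|---|
| Two-state curve | $R=j(r),\ V_c=j(\rho r)$, for $r\le1$ | $R=\alpha j(r/\alpha),\ V=2j(r)-R$, for $r\le\sqrt\rho$ |
| Variety needed to reach $I(S;X)$ | $\ln2$ | $\alpha j(\sqrt\rho/\alpha)$ |
| Gaussian curve | $-\frac12\ln(1-\rho^2+\rho^2e^{-2R})$ | $-\ln(\cosh R-\rho\sinh R)$, for $R\le\operatorname{artanh}\rho$ |
| Variety needed to reach $I(S;X)$ | $\infty$ | $\operatorname{artanh}\rho$ |
| Initial slope in both models | $\rho^2$ | $\rho$ |

*Table I. The two trade-offs for a symmetric two-state chain and a Gaussian chain with correlation $0<\rho<1$. Here $r\ge0$, $\alpha=(1+\rho)/2$ and $j(r)=\frac12[(1+r)\ln(1+r)+(1-r)\ln(1-r)]$. The centralized column is from [9]. The population column is known as a Gray–Wyner trade-off [15,16] and is rederived in Appendix D.*

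## VI. General multiplication rates and blind inheritance

When selection is finite, survival no longer tells a parent which environment it has met. Even with unlimited heredity, no general formula for the optimal growth rate is then known. Theorem 1 nevertheless persists over a wide range.

**Matching condition –** Let $\mathcal C$ be the cone of nonnegative combinations of the functions $g(\sigma;\cdot)$ with $\sigma$ neutral. Given $U$, define two functions on the set of environmental states,

$$a_u(x)=\frac{Q(S=x|u)}{p(x)},\qquad b_u(x)=\frac{Q(X=x|u)}{p(x)}.$$

We say that $U$ is *matched* to $f$ if

$$b_u\,a_{u'}\in\mathcal C\quad\text{for all }u,u'. \tag{4}$$

The product $b_ua_{u'}$ describes what a lineage that received $u$ and transmitted $u'$ implies about the environment in between. Eq. (4) asks that some mixture of phenotypes reproduce this weighting. Related conditions delimit bet-hedging without memory [3] and occur in the theory of lossy common information [23].

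**Theorem 3.** *(a) For all $f$, $n$ and $M$, every blind or informed strategy satisfies*

$$\Lambda(\pi)\le n\Lambda_0+nV\!\left(\frac{\ln M}{n}\right)\le n\Lambda_0+\eta\ln M .$$

*(b) If $U$ is matched to $f$ and $I(U;S,X)\le R$, then $\mathcal I(R)\ge\Delta(U)$. Hence $\mathcal I(R)=V(R)$ whenever a maximizer in Eq. (3) is matched.*

The two parts are proved in Appendices A and B. In a horse race $\mathcal C$ contains all nonnegative functions, which gives Theorem 1. When a maximizer is matched, the value of heredity does not depend on the strength of selection, and blind variation does as well as any Lamarckian mechanism of the same variety.

**Weak selection –** Suppose that the functions $f(\sigma;\cdot)$ of the phenotypes used by $\pi_0$ span all functions on the finite set of states. Then the constant $1$ is interior to $\mathcal C$, and any $U$ with $a_u$ and $b_u$ uniformly close to $1$ is matched. Let $\varphi(S)$ and $\psi(X)$ be centered, of unit variance, and of largest possible correlation $\rho_{\max}$. Take $U=\pm1$ with conditional mean $\epsilon[\varphi(S)+\psi(X)]$. As $\epsilon\to0$,

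$$I(U;S,X)\sim\epsilon^2(1+\rho_{\max}),\qquad I(U;S)\sim I(U;X)\sim\tfrac12\epsilon^2(1+\rho_{\max})^2 .$$

Therefore $\liminf_{R\to0}\mathcal I(R)/R\ge\rho_{\max}$, however weak the selection.

**Two-state model –** Let $x,\sigma=\pm1$ and $f(\sigma;x)=1+\kappa\sigma x$ with $0<\kappa\le1$, and let the chain be symmetric with $\mathbb E[SX]=\rho\in(0,1)$. By Appendix D, $\mathcal I(R)$ equals the curve $V$ of Table I as long as $2r/(1+r^2)\le\kappa$. The whole curve is attained, and $R^*=C(S;X)$, when

$$\kappa\ge\frac{2\sqrt\rho}{1+\rho}.$$

With distortion $(1-\kappa)/2$, this is exactly the range in which Gray computed the rate-distortion function of the binary Markov source [24].

**Gaussian model –** Let each factor be a centered Gaussian Markov chain with unit variance and correlation $\rho\in(0,1)$, and let $f(\sigma;x)=e^{-(\sigma-x)^2/2v}$ with $\sigma$ real, as in [6,25]. Small $v$ means strong selection. The strategy $\pi_0$ is a centered Gaussian of variance $\max(1-v,0)$, and Eq. (2) is checked directly. Theorem 3 and its proof apply with sums replaced by integrals. Put

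$$v_-=\frac{1-\rho}{1+\rho},\qquad v_+=\frac{1+\rho}{1-\rho}.$$

**Theorem 4.** *In the Gaussian model with blind inheritance,*

$$R^*=\begin{cases}\operatorname{artanh}\rho&\text{if }v\le v_-,\\ \infty&\text{if }v_-<v<v_+,\\ 0&\text{if }v\ge v_+.\end{cases}$$

*Moreover, if $v<1$ and $r^2=\min\{\rho,(1-v)/(1+v)\}$, then*

$$\mathcal I(R)=-\ln(\cosh R-\rho\sinh R)\qquad\text{for }0\le R\le\tfrac12\ln\frac{1+\rho}{1+\rho-2r^2}. \tag{5}$$

Eq. (5) and the first case are proved in Appendix D, and the other two cases in Appendix E. No linearity is assumed of the strategies.

The jump at $v_-$ has a simple origin. The power spectrum of the environment ranges from $v_-$ to $v_+$, and an optimal lineage ignores the frequencies whose power is below $v$. Once $v>v_-$, the phenotypes along such a lineage have a gap in their spectrum, so their past determines their entire future. All of that future would have to pass through the heritable state.

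## VII. Acquired information

We now restore the two channels of [4], with finite alphabets. Each factor $x_j$ produces a cue $x'_j$ through $q_{\rm env}(x'|x)$, and this cue is common to the population. Each individual perceives its own signal $y_j$ through $q_{\rm in}(y|x')$. The phenotype may depend on $\gamma$ and $\mathbf y$. We allow any $f$ and consider informed strategies, which is no extra assumption in a horse race. A strategy is *local* if, given $\gamma$ and a private random seed, each trait $\sigma_j$ depends only on its own signal $y_j$. Inheritance may still couple all traits.

For a joint law $\nu$ of $(X,X')$, the optimal growth rate without heredity is [4]

$$\Lambda_0(\nu)=\max_\pi\sum_{x,x'}\nu(x,x')\ln\sum_{\sigma,y}f(\sigma;x)\,\pi(\sigma|y)\,q_{\rm in}(y|x').$$

In a horse race it equals $\mathbb E_\nu\ln f(X;X)$ minus the generalized entropy of Rivoire and Leibler. For $U$ jointly distributed with $(S,X,X')$, let $\nu_u$ be the law of $(X,X')$ given $U=u$, and set

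$$F(U)=\mathbb E\,\Lambda_0(\nu_U)-I(U;X,X'|S).$$

**Theorem 5.** *Let $R>0$, and let $U$ range over variables with finitely many values.*

*(a) If the signals are common to the population ($y=x'$), the supremum of $\Lambda(\pi)/n$ over $n$ and over informed strategies with $M\le e^{nR}$ is*

$$\sup_U\Big\{F(U)-\big[I(U;S,X|X')-R\big]_+\Big\}.$$

*(b) For arbitrary $q_{\rm env}$ and $q_{\rm in}$, the same supremum over local informed strategies is*

$$\sup\{F(U):\ I(U;S,X,X')\le R\}.$$

The proof is in Appendix F. In both cases the inherited state acts as an extra cue $U$, and selection pays for whatever $U$ knows that the parent did not. In case (a), the offspring can use its cue to complete an ambiguous inheritance, so part of $U$ need not be transmitted. Any remaining ambiguity is resolved by guessing, at one nat of growth per nat. Similar terms occur in channel simulation with side information [26] and in strong converse exponents [27].

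## VIII. Generalizations

The upper bounds hold for every $n$, so Theorem 3(a) applies to any finite Markov environment regarded as a single factor. The matching strategies need many traits. They also rely on rare lineages, and thus on populations large enough for Eq. (1) to be meaningful. We have not quantified the effect of a bounded population size.

Three problems remain open within the model. The first is the exact value of $\mathcal I(R)$ when no maximizer is matched. In the two-state model below Gray's threshold, we do not even know whether $R^*$ is finite. The second is to remove the locality assumption from Theorem 5(b). The third is to impose a mutational channel on heredity, in place of a limit on its number of states.

## IX. Conclusion

For an investor, a memory is a compressed record of the past. For a population, it is a hidden variable that the past and the future have in common, and selection supplies the part that the parent cannot know. In horse races, and wherever the matching condition holds, this makes the common information the measure of requisite variety and hypercontractivity the measure of its price. The Gaussian model shows that just outside this range no finite variety need suffice.

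## Appendix A: Proof of the variety bound

We may assume $\Lambda(\pi)>-\infty$. Let $\mu_{t-1}=\mathcal N_{t-1}/|\mathcal N_{t-1}|$, which is a function of the environments before time $t$. For a blind or informed strategy,

$$\frac{|\mathcal N_t|}{|\mathcal N_{t-1}|}=w(\mathbf x_t)\sum_\gamma\mu_{t-1}(\gamma)B_\gamma(\mathbf x_t),\qquad B_\gamma(\mathbf x)=\sum_{\boldsymbol\sigma}\pi(\boldsymbol\sigma|\gamma)\,g(\boldsymbol\sigma;\mathbf x).$$

By Eq. (2) and the independence of the factors, $\mathbb E B_\gamma(\mathbf X)\le1$.

Write $(\mathbf S,\mathbf X)=(\mathbf x_{t-1},\mathbf x_t)$ and $\bar\mu(\gamma|\mathbf s)=\mathbb E[\mu_{t-1}(\gamma)|\mathbf S=\mathbf s]$. Given $\mathbf S$, the vector $\mu_{t-1}$ is independent of $\mathbf X$. By Jensen's inequality, the expected growth at time $t$ is at most $n\Lambda_0+G$, where

$$G=\mathbb E\ln\sum_\gamma\bar\mu(\gamma|\mathbf S)B_\gamma(\mathbf X).$$

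Define a random state $\Gamma$ by $Q(\gamma|\mathbf s,\mathbf x)\propto\bar\mu(\gamma|\mathbf s)B_\gamma(\mathbf x)$. By the positivity of relative entropy,

$$G=\mathbb E\ln B_\Gamma(\mathbf X)-\mathbb E\ln\frac{Q(\Gamma|\mathbf S,\mathbf X)}{\bar\mu(\Gamma|\mathbf S)}\le I(\Gamma;\mathbf X)-I(\Gamma;\mathbf X|\mathbf S)=nI(S;X)-I(\mathbf S;\mathbf X|\Gamma).$$

Following Wyner [13], put $U_j=(\Gamma,S_{<j},X_{<j})$. The chain rule and the independence of the factors give

$$I(\mathbf S;\mathbf X|\Gamma)\ge\sum_jI(S_j;X_j|U_j),\qquad \sum_jI(U_j;S_j,X_j)=I(\Gamma;\mathbf S,\mathbf X)\le\ln M .$$

Let $J$ be an independent uniform index, $U=(J,U_J)$ and $(S,X)=(S_J,X_J)$. Then $G\le n\Delta(U)$ and $I(U;S,X)\le(\ln M)/n$. This proves Theorem 3(a).

For a centralized strategy, let $\Gamma$ be the shared state. Then $I(\Gamma;\mathbf X|\mathbf S)=0$, and the gain is $\mathbb E\ln B_\Gamma(\mathbf X)\le I(\Gamma;\mathbf X)$, so the same computation applies. In addition, $\sum_jI(U_j;X_j|S_j)\le I(\Gamma;\mathbf X|\mathbf S)=0$. The gain is thus at most $nV_c((\ln M)/n)$.

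## Appendix B: Construction of blind strategies

We use the standard covering estimate [21, Sec. 10.5]. Let $Q$ be a joint law of a word $\mathbf u$ and a source $\mathbf e$, and let $\mathcal G$ be a set of "good" pairs on which $Q(\mathbf u|\mathbf e)\le e^{\theta}Q(\mathbf u)$. Draw $L$ words independently from $Q(\mathbf u)$, and independently of the source. Then

$$\mathbb P(\text{no word is good})\le Q(\mathcal G^c)+\exp(-Le^{-\theta}). \tag{6}$$

Let $U$ be matched. We may assume $R>0$. Averaging Eq. (4) over $u$, over $u'$, or over both shows that $a_{u'}$, $b_u$ and $1$ belong to $\mathcal C$.

**The strategy –** Fix $\epsilon>0$ and let $L=\lceil e^{n(I(U;S,X)+2\epsilon)}\rceil$. Draw two independent books, each of $L$ independent words from $Q(\mathbf u)$. Each entry of a book is a heritable state $\gamma$. If its word is $\mathbf u$, put

$$A_\gamma(\mathbf x)=\frac1L\prod_ja_{u_j}(x_j),\qquad B_\gamma(\mathbf x)=\prod_jb_{u_j}(x_j).$$

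Add to each book a blank state with $A_\gamma=B_\gamma=1$. Lineages will alternate between the two books.

For $\gamma$ and $\gamma'$ in different books, $B_\gamma A_{\gamma'}$ is a product over the traits of elements of $\mathcal C$. Hence

$$B_\gamma(\mathbf x)A_{\gamma'}(\mathbf x)=\sum_{\boldsymbol\sigma}c(\boldsymbol\sigma,\gamma'|\gamma)\,g(\boldsymbol\sigma;\mathbf x),$$

with $c\ge0$ supported on phenotypes whose traits are all neutral. Averaging over $\mathbf x$ gives

$$Z_\gamma\equiv\sum_{\boldsymbol\sigma,\gamma'}c(\boldsymbol\sigma,\gamma'|\gamma)=\sum_{\gamma'}\mathbb E[B_\gamma(\mathbf X)A_{\gamma'}(\mathbf X)],$$

where $\gamma'$ runs over the other book. We have $Z_\gamma\ge1$ for every state and $Z_\gamma=2$ for a blank state. For any other state, the average of $Z_\gamma$ over the choice of the other book is $2$. Define the blind strategy

$$\pi(\boldsymbol\sigma,\gamma'|\gamma)=c(\boldsymbol\sigma,\gamma'|\gamma)/Z_\gamma .$$

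**Its growth rate –** The matrix in Eq. (1) that leads from one book to the other is $w(\mathbf x_t)B_\gamma(\mathbf x_t)A_{\gamma'}(\mathbf x_t)/Z_\gamma$. It has rank one, so the product of these matrices factorizes. The two end factors are bounded below because of the blank states. Thus

$$\Lambda(\pi)\ge n\Lambda_0+\frac12\sum_{i=1,2}\mathbb E\ln\Psi_i,\qquad \Psi_i=\sum_{\gamma\in\text{book }i}\frac{A_\gamma(\mathbf S)B_\gamma(\mathbf X)}{Z_\gamma}\ge\frac12 .$$

Call $\mathbf u$ good for $(\mathbf s,\mathbf x)$ if

$$\sum_j\ln\big[a_{u_j}(s_j)b_{u_j}(x_j)\big]\ge n\big[I(U;S)+I(U;X)-\epsilon\big],\qquad \ln\frac{Q(\mathbf u|\mathbf s,\mathbf x)}{Q(\mathbf u)}\le n\big[I(U;S,X)+\epsilon\big].$$

By the law of large numbers and Eq. (6), book $i$ contains a good word with probability $1-o(1)$. The other book is independent of book $i$ and of $(\mathbf S,\mathbf X)$. By Markov's inequality, the first good word therefore has $Z_\gamma\le n$ with conditional probability at least $1-2/n$. In that case $\ln\Psi_i\ge n[\Delta(U)-3\epsilon]-\ln(2n)$.

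Since $\Psi_i\ge1/2$ always, averaging over the books shows that some choice of them achieves

$$\Lambda(\pi)\ge n\big[\Lambda_0+\Delta(U)-3\epsilon-o(1)\big].$$

The number of states is $2L+2\le e^{n(R+3\epsilon)}$ for large $n$. Adding $\lceil3\epsilon n/R\rceil$ traits that follow $\pi_0$ brings the variety down to at most $R$. Letting $n\to\infty$ and then $\epsilon\to0$ proves Theorem 3(b).

## Appendix C: Proof of the separation

Take a maximizer $U$ for $V_c(R)$ with finitely many values. Merge the values that induce the same law of $X$; this preserves feasibility and $I(U;X)$. At least two values remain, since $V_c(R)>0$. The law of $(U,X)$ has full support, because the transition probabilities are positive.

Suppose first that $U$ is a function of $S$. With probability $\epsilon$, replace it by an independent sample of its own law. This lowers $I(U;S)$ by an amount of order $\epsilon\ln(1/\epsilon)$, and changes $I(U;X)$ by $O(\epsilon)$. Hence the left derivative of $V_c$ at $R$ is zero. Being concave and nondecreasing, $V_c$ has then reached its maximum $I(S;X)$, contrary to the assumption.

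So there are $s_0$ and $u\ne u'$ with $Q(u|s_0)>0$ and $Q(u'|s_0)>0$. Let $h(x)$ be $\ln[Q(x|u)/Q(x|u')]$ minus its mean given $S=s_0$. It is not identically zero. Add $\epsilon h(x)$ to $Q(u|s_0,x)$ and subtract it from $Q(u'|s_0,x)$. The law of $(U,S)$ is unchanged, $I(U;X|S)$ becomes $O(\epsilon^2)$, and $I(U;X)$ increases by

$$\epsilon\,p(s_0)\,\mathbb E[h(X)^2|S=s_0]+O(\epsilon^2).$$

Thus $V(R+O(\epsilon^2))\ge V_c(R)+c\epsilon$ for some $c>0$ and all small $\epsilon$. Since $V$ is 1-Lipschitz, Theorem 2 follows.

## Appendix D: Analytically solvable models

Both models are solved by one criterion. Suppose that $q\ge1$ and that a reference law $P$ on pairs satisfies $\mathbb E_P[\varphi\psi]\le K\|\varphi\|_q\|\psi\|_q$ for all $\varphi(s),\psi(x)\ge0$. For a law $\nu$ on pairs, take $\varphi^q=d\nu_S/dP_S$ and $\psi^q=d\nu_X/dP_X$. The variational formula for relative entropy gives

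$$D(\nu_S\|P_S)+D(\nu_X\|P_X)-qD(\nu\|P)\le q\ln K. \tag{7}$$

Take for $\nu$ the law of $(S,X)$ given $U$, and average. The left side becomes $\Delta(U)-(q-1)I(U;S,X)$, plus a constant independent of $U$. Hence a variable $U$ whose conditional laws all give equality in Eq. (7) is a maximizer in Eq. (3) at $R=I(U;S,X)$.

### 1. Two-state model

Fix $0<r\le\sqrt\rho$. Let $U=\pm1$ have conditional mean $rS/\alpha$ when $S=X$, and $0$ otherwise. Then $I(U;S)=I(U;X)=j(r)$ and $I(U;S,X)=\alpha j(r/\alpha)$.

Given $U=1$, the law of $(S,X)$ is proportional to $(1+\beta sx)(1+\tau s)(1+\tau x)$, where $2\operatorname{artanh}\tau=\operatorname{artanh}(r/\alpha)$. We have $\beta\ge0$, because the conditional covariance is $\rho-r^2$. The marginals are proportional to $(1+\tau s)^q$, with $q=\operatorname{artanh}r/\operatorname{artanh}\tau$. Here $q\le2$ because $\alpha\le1$, and $q\ge1$ because $r^2\le\rho$.

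Take $P(s,x)=(1+\beta sx)/4$. The form $\mathbb E_P[\varphi\psi]$ is positive semidefinite, so the best constant $K$ is reached with $\varphi=\psi=1+\sqrt y\,x$ for some $y\in[0,1]$. It is the maximum of

$$(1+\beta y)\Big/\Big[\sum_{k\ge0}\binom q{2k}y^k\Big]^{2/q}.$$

For $1\le q\le2$ the coefficients are nonnegative, so the denominator is convex and every stationary point is a global maximum. The logarithmic derivative of the ratio with respect to $\sqrt y$, at $\sqrt y=\tau$, is twice the difference between two averages of $s/(1+\tau s)$. One is under the conditional marginal and the other under the law proportional to $(1+\tau s)^q$, so the difference vanishes. Thus $\varphi=\psi=1+\tau x$ is extremal, and Eq. (7) is an equality for $U=1$, and by symmetry for $U=-1$. This gives the curve of Table I.

In this model $g=f$, and $\mathcal C$ consists of the nonnegative multiples of $1+\kappa'x$ with $|\kappa'|\le\kappa$. Since $a_u=b_u=1+rux$, Eq. (4) reads $2r/(1+r^2)\le\kappa$.

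### 2. Gaussian model

For $0\le r\le\sqrt\rho$, write $(S,X)=(rU,rU)+(\xi,\xi')$. Here $U$ is a standard Gaussian, and $(\xi,\xi')$ is an independent centered Gaussian pair with variances $1-r^2$ and correlation $\beta=(\rho-r^2)/(1-r^2)$.

Let $P$ be the law of $(\xi,\xi')$. Nelson's inequality [28] gives $K=1$ for $q=1+\beta$. For a translate of $P$ by $(c,c)$, each marginal divergence is $c^2/[2(1-r^2)]$ and the joint one is $c^2/[(1+\beta)(1-r^2)]$. So Eq. (7) is an equality, and $U$ is a maximizer, with

$$R=\frac12\ln\frac{1+\rho}{1+\rho-2r^2},\qquad V(R)=-\ln(1-r^2)-R=-\ln(\cosh R-\rho\sinh R).$$

This curve increases strictly until it reaches $I(S;X)$ at $r^2=\rho$, where $R=\operatorname{artanh}\rho$.

For $v<1$, every $\sigma$ is neutral and $p(x)g(\sigma;x)$ is the Gaussian density with mean $\sigma$ and variance $v$. The function $p\,b_ua_{u'}$ is proportional to a Gaussian density of variance $(1-r^2)/(1+r^2)$. It is a mixture of the former densities when this variance is at least $v$, that is, when $r^2\le(1-v)/(1+v)$. Theorem 3 then gives Eq. (5). For $v\le v_-$ the whole curve is matched, so $R^*=\operatorname{artanh}\rho$.

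## Appendix E: Divergence of the requisite variety

In this appendix $X=(X_1,\dots,X_T)$ is the history of one factor, and $\Phi\in\mathbb R^T$ is a random history of one trait. The covariance matrix $\mathsf K$ of $X$ has eigenvalues $\lambda_i\in[v_-,v_+]$, and the power spectrum is $\lambda(\omega)=(1-\rho^2)/|1-\rho e^{i\omega}|^2$. Define

$$c(\lambda)=\begin{cases}\lambda/2v,&\lambda\le v,\\ \frac12+\frac12\ln(\lambda/v),&\lambda>v,\end{cases}\qquad h(\lambda)=\frac{(v-\lambda)_+}{2v^2},\qquad c_\infty=\int_{-\pi}^{\pi} c(\lambda(\omega))\frac{d\omega}{2\pi}.$$

By Szegő's theorem [29], $T^{-1}\sum_ic(\lambda_i)\to c_\infty$.

**Step 1: unlimited heredity –** Let each lineage draw its next $T$ phenotypes at once, from the centered Gaussian law of covariance $(\mathsf K-v)_+$. A Gaussian integral shows that the expected logarithmic growth over the block is $-\sum_ic(\lambda_i)$. Approximate this law weakly by laws of finite support, keeping a small atom at $0$ so that dominated convergence applies. The current block and the position within it then form a finite heritable state. Hence $\sup_\pi\Lambda(\pi)\ge-c_\infty$ already for $n=1$.

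**Step 2: a stable form of reverse water-filling –** For every joint law of $(X,\Phi)$,

$$I(\Phi;X)+\frac{\mathbb E|X-\Phi|^2}{2v}\ge\sum_ic(\lambda_i)+\mathbb E\,\Phi^{\!\top}h(\mathsf K)\Phi. \tag{8}$$

To see this, pass to the eigenbasis of $\mathsf K$, with coordinates $\tilde X_i,\tilde\Phi_i$. The $\tilde X_i$ are independent, so $I(\Phi;X)\ge\sum_iI_i$ with $I_i=I(\tilde\Phi_i;\tilde X_i)$. If $\lambda_i>v$, use $I_i\ge\frac12\ln[\lambda_i/\mathbb E(\tilde X_i-\tilde\Phi_i)^2]$ and minimize over the mean square error. If $\lambda_i\le v$, the variational formula for relative entropy gives $I_i\ge\mathbb E[\tilde X_i\tilde\Phi_i/v-\lambda_i\tilde\Phi_i^2/2v^2]$. Summing over $i$ gives Eq. (8).

**Step 3: reduction to one trait –** Consider a blind strategy with $M\le e^{nR}$, and let $\mathbf X$ be the history of all factors. Given $\mathbf X$, weight each lineage $(\Gamma_0,\boldsymbol\Phi_1,\Gamma_1,\dots,\boldsymbol\Phi_T,\Gamma_T)$ by its share of $|\mathcal N_T|$. This is the retrospective law of [5]. Under it, given $\mathbf X$, each step depends on the earlier ones only through the inherited state. Moreover, $-\ln|\mathcal N_T|$ equals the mean of $|\mathbf X-\boldsymbol\Phi|^2/2v$ plus the relative entropy of this law to the unweighted one. The chain rule yields

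$$-\mathbb E\ln|\mathcal N_T|\ge\frac{\mathbb E|\mathbf X-\boldsymbol\Phi|^2}{2v}+I(\Gamma_0;\mathbf X)+\sum_tI(\boldsymbol\Phi_t,\Gamma_t;\mathbf X|\Gamma_{t-1}).$$

Choose a trait $J$ uniformly, with histories $X$ and $\Phi$. Let $U_t$ consist of $\Gamma_t$, $J$, and the complete histories of the factors of index less than $J$. The chain rule over factors gives

$$nI(U_t;X)=I(\Gamma_t;\mathbf X)\le nR,\qquad nI(\Phi_t,U_t;X|U_{t-1})\le I(\boldsymbol\Phi_t,\Gamma_t;\mathbf X|\Gamma_{t-1}).$$

These quantities and the mean square error depend only on the laws of $(X,U_{t-1},\Phi_t,U_t)$. Keeping these laws, we may couple the variables so that, given $X$, each step depends on the earlier ones only through $U_{t-1}$.

Let $\Pi_t=(U_0,\Phi_1,U_1,\dots,\Phi_t,U_t)$ and $D_t=I(\Phi_t,U_t;\Pi_{t-1}|U_{t-1})$. In this coupling,

$$I(\Phi_t,U_t;X|U_{t-1})=D_t+I(\Phi_t,U_t;X|\Pi_{t-1}).$$

Summing over $t$, we obtain

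$$-\frac1n\mathbb E\ln|\mathcal N_T|\ge\frac{\mathbb E|X-\Phi|^2}{2v}+I(\Phi;X)+\sum_tD_t. \tag{9}$$

By Eqs. (8) and (9), $\Lambda(\pi)/n\le-c_\infty$. With Step 1, this gives $\sup_R\mathcal I(R)=-c_\infty-\Lambda_0$. If $v\ge v_+$, then $c_\infty=1/2v=-\Lambda_0$, and so $R^*=0$.

From now on $v_-<v<v_+$, so that $2vc_\infty<1$. Suppose that $\Lambda(\pi)/n>-c_\infty-\delta$, where $\delta>0$ and $2v(c_\infty+\delta)<1$. For large $T$, Eqs. (8) and (9) give

$$\sum_tD_t\le2\delta T,\qquad \mathbb E|X-\Phi|^2\le2v(c_\infty+\delta)T,\qquad \mathbb E|\Phi|^2\le4T. \tag{10}$$

We show that this is impossible if $\delta$ is small in terms of $R$, $v$ and $\rho$.

**Step 4: the phenotypes are predictable –** Choose a polynomial $P$ with $|P(1/\lambda)-h(\lambda)|\le\delta$ on $[v_-,v_+]$. Let $\Phi^\circ$ be $\Phi$ with its first and last $1+\deg P$ entries set to zero. This raises the left side of Eq. (8) by at most a constant, so $\mathbb E\,\Phi^{\circ\top}h(\mathsf K)\Phi^\circ\le3\delta T$ for large $T$.

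The matrix $\mathsf K^{-1}$ is tridiagonal. Apart from two corner entries, it is the convolution with symbol $1/\lambda(\omega)$. So $P(\mathsf K^{-1})$ acts on $\Phi^\circ$ as a convolution. Let $m(d\omega)=T^{-1}\mathbb E|\widehat{\Phi^\circ}(\omega)|^2d\omega/2\pi$, which has mass at most $4$. Replacing $h$ by $P$, applying Parseval's identity, and replacing $P$ by $h$ again gives

$$\int h(\lambda(\omega))\,m(d\omega)\le11\delta .$$

The zero set of $h(\lambda(\omega))$ is a closed arc of the unit circle. It is not the whole circle, since $v>v_-$. Fix an integer $k$ and $\epsilon>0$. By Runge's theorem there are polynomials $P_1,\dots,P_k$ with $\sum_{l}|z^{-l}-P_l(z)|^2<\epsilon$ on this arc. By compactness there is a constant $C_{k,\epsilon}$, independent of $\delta$, such that on the whole circle

$$\sum_{l=1}^k|z^{-l}-P_l(z)|^2\le\epsilon+C_{k,\epsilon}\,h(\lambda(\omega)),\qquad z=e^{i\omega}.$$

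Reading $z$ as the backward shift, the $P_l$ define a linear predictor $Y_t$ of $W_t=(\Phi_{t+1},\dots,\Phi_{t+k})$ from finitely many values $\Phi_t,\Phi_{t-1},\dots$. Below, all estimates are averaged over the $T-O(1)$ times $t$ for which these entries avoid the modified ends. By Parseval's identity,

$$\mathbb E|W_t-Y_t|^2\le4\epsilon+11C_{k,\epsilon}\delta+o(1).$$

**Step 5: the prediction must be inherited –** The chain rule gives $I(Y_t;W_t|U_t)\le D_{t+1}+\dots+D_{t+k}$, whose average is at most $2k\delta+o(1)$. Let $Y'_t$ be a fresh sample of the law of $Y_t$ given $U_t$. By the inequalities of Pinsker and Markov,

$$\mathbb P(|W_t-Y'_t|>1)\le4\epsilon+11C_{k,\epsilon}\delta+\sqrt{k\delta}+o(1).$$

On the other hand, $I(Y'_t;X)\le I(U_t;X)\le R$. Fix $0<d<1$, and let $p_k$ be the largest probability that $(X_1,\dots,X_k)$ falls in a given ball of radius $\sqrt{dk}$. For a centered Gaussian vector the best ball is centered, by Anderson's inequality, so $p_k\to0$ by the ergodic theorem. The data processing inequality gives

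$$\mathbb P\big(|(X_{t+1},\dots,X_{t+k})-Y'_t|\le\sqrt{dk}\big)\le\frac{R+\ln2}{\ln(1/p_k)}.$$

Outside these two events, $W_t$ lies at distance at least $\sqrt{dk}-1$ from $(X_{t+1},\dots,X_{t+k})$. Comparing with Eq. (10) and letting $T\to\infty$, we find, for $dk>1$,

$$2v(c_\infty+\delta)\ge\Big(\sqrt d-\frac1{\sqrt k}\Big)^2\Big[1-\frac{R+\ln2}{\ln(1/p_k)}-4\epsilon-11C_{k,\epsilon}\delta-\sqrt{k\delta}\Big].$$

Choose $d$ near $1$, then $k$ large, then $\epsilon$ small, and finally $\delta$ small. The right side approaches $1$ and the left side approaches $2vc_\infty<1$, a contradiction. The resulting $\delta$ depends neither on $n$ nor on the strategy. Hence $\mathcal I(R)\le\sup_{R'}\mathcal I(R')-\delta$ with $\delta=\delta(R,v,\rho)>0$, and $R^*=\infty$.

## Appendix F: Proof of the formulas with acquired information

Let $\mathcal K$ be the convex set of functions $k(x,x')=\sum_{\sigma,y}f(\sigma;x)\pi(\sigma|y)q_{\rm in}(y|x')$, so that $\Lambda_0(\nu)=\max_{k\in\mathcal K}\mathbb E_\nu\ln k$. Let $k_\gamma(\mathbf x,\mathbf x')$ be the mean multiplication rate of individuals that inherit $\gamma$. As in Appendix A, the expected growth in one generation is at most

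$$G=\mathbb E\ln\sum_\gamma\bar\mu(\gamma|\mathbf S)\,k_\gamma(\mathbf X,\mathbf X')$$

for some kernel $\bar\mu$. Conversely, informed parents achieve $\Lambda=G$ by transmitting a sample of $\bar\mu(\cdot|\mathbf x_t)$.

### 1. Upper bound for common signals

Define $(\Gamma,\boldsymbol\Phi)$ by $Q(\gamma,\boldsymbol\sigma|\mathbf s,\mathbf x,\mathbf x')\propto\bar\mu(\gamma|\mathbf s)\pi(\boldsymbol\sigma|\gamma,\mathbf x')f(\boldsymbol\sigma;\mathbf x)$. For any pair $(U,\Phi)$, put

$$\begin{aligned}F_1&=\mathbb E\ln f(\Phi;X)-I(U;X,X'|S)-I(\Phi;S,X|U,X')\\&=\mathbb E\ln f(\Phi;X)+I(U;S)-I(U;X')-I(U,\Phi;S,X|X'),\\ F_2&=F_1-I(U;S,X|X')\\&=\mathbb E\ln f(\Phi;X)-I(U;X,X'|S)-I(U,\Phi;S,X|X').\end{aligned}$$

Let $\mathbf F_1,\mathbf F_2$ be the same expressions for $(\Gamma,\boldsymbol\Phi)$ and all $n$ factors. Positivity of relative entropy gives $G\le\mathbf F_1$. Also $\mathbf F_1\le\mathbf F_2+\ln M$.

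Set $U_j=(\Gamma,S_{>j},X'_{<j})$. Telescoping the entropies $H(S_{\ge j},X'_{<j}|\Gamma)$ gives Csiszár's identity,

$$I(\Gamma;\mathbf S)-I(\Gamma;\mathbf X')=\sum_j\big[I(U_j;S_j)-I(U_j;X'_j)\big].$$

Next, expand $H(\mathbf S,\mathbf X|\Gamma,\boldsymbol\Phi,\mathbf X')$ in decreasing order of $j$, and $H(\mathbf X,\mathbf X'|\Gamma,\mathbf S)$ in increasing order. Dropping conditioning variables gives

$$I(\Gamma,\boldsymbol\Phi;\mathbf S,\mathbf X|\mathbf X')\ge\sum_jI(U_j,\Phi_j;S_j,X_j|X'_j),\qquad I(\Gamma;\mathbf X,\mathbf X'|\mathbf S)\ge\sum_jI(U_j;X_j,X'_j|S_j).$$

With $J$ uniform, $U=(J,U_J)$ and $\Phi=\Phi_J$, we get $\mathbf F_1\le nF_1$ and $\mathbf F_2\le nF_2$. Hence

$$G/n\le\min(F_1,F_2+R)=F_1-[I(U;S,X|X')-R]_+ .$$

Finally $F_1\le F(U)$, by Jensen's inequality applied to the strategy $Q(\sigma|u,x')$.

### 2. Upper bound for local strategies

Define $\Gamma$ by $Q(\gamma|\mathbf s,\mathbf x,\mathbf x')\propto\bar\mu(\gamma|\mathbf s)k_\gamma(\mathbf x,\mathbf x')$. Then

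$$G\le\mathbb E\ln k_\Gamma(\mathbf X,\mathbf X')-I(\Gamma;\mathbf X,\mathbf X'|\mathbf S).$$

By locality, $k_\gamma$ is an average, over the private seed, of products of $n$ elements of $\mathcal K$. Divide the average of the first $j$ factors by the average of the first $j-1$. As a function of $(x_j,x'_j)$, this ratio is a convex combination of elements of $\mathcal K$. It is determined by $U_j=(\Gamma,S_{<j},X_{<j},X'_{<j})$. Thus $\mathbb E\ln k_\Gamma\le\sum_j\mathbb E\Lambda_0(\nu_{U_j})$. The chain rule also gives

$$I(\Gamma;\mathbf X,\mathbf X'|\mathbf S)\ge\sum_jI(U_j;X_j,X'_j|S_j),\qquad \sum_jI(U_j;S_j,X_j,X'_j)\le\ln M .$$

Taking $U=(J,U_J)$ gives the bound.

### 3. Construction of the strategies

Fix $U$, and let $k_u\in\mathcal K$ be optimal for $\nu_u$. Draw $L=\lceil e^{n(I(U;S,X,X')+2\epsilon)}\rceil$ independent words from $Q(\mathbf u)$, and group them by index into bins of at most $N$ words. In case (a), use $\lfloor e^{nR}\rfloor-1$ bins, filled as evenly as possible. In case (b), take $N=1$. The heritable states are the bins and one blank state.

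A parent transmits the blank state with probability $1/2$. Otherwise it picks a word with weight $Q(\mathbf s|\mathbf u)/Q(\mathbf s)$ and transmits its bin. An offspring in the blank state chooses its traits uniformly. Any other offspring picks a word $\mathbf u$ in its bin with weight $Q(\mathbf x'|\mathbf u)/Q(\mathbf x')$, and uses $k_{u_j}$ for trait $j$. If all weights vanish, the choice is arbitrary. When $N=1$ the offspring has no word to pick, and the strategy is local.

Call a word good if the logarithms of

$$\frac{Q(\mathbf s|\mathbf u)}{Q(\mathbf s)},\qquad\frac{Q(\mathbf x'|\mathbf u)}{Q(\mathbf x')},\qquad\frac{Q(\mathbf u|\mathbf s,\mathbf x,\mathbf x')}{Q(\mathbf u)},\qquad\prod_jk_{u_j}(x_j,x'_j)$$

are within $n\epsilon$ of their means under $Q$, and if an independent fair coin attached to the word shows heads. Eq. (6) holds with $e^{-\theta}$ halved, so a good word exists with probability $1-o(1)$.

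The parent's weights have a total of mean $L$, so this total is at most $nL$ with probability $1-o(1)$. Now condition on the environment and on the index of the first good word. Each other word is either unconditioned or conditioned on not being good, an event of probability at least $1/2$ because of the coin. Its weight for the offspring thus has mean at most $2$. Hence the other words in the bin have total weight at most $nN$ with probability $1-o(1)$.

On these events, the first good word alone contributes to the sum in $G$ at least

$$\exp n\Big\{I(U;S)-I(U;S,X,X')-\Big[\frac{\ln N}{n}-I(U;X')\Big]_++\mathbb E\Lambda_0(\nu_U)-O(\epsilon)-o(1)\Big\}.$$

In all cases, the blank state contributes at least $e^{-O(n)}$. So for some choice of words, $G/n$ is at least the expression in braces.

In case (a), this expression is $F(U)-[I(U;S,X|X')-R]_+-O(\epsilon)-o(1)$. In case (b), it is $F(U)-O(\epsilon)-o(1)$, and the excess variety is absorbed by adding traits without heredity, as in Appendix B. This completes the proof of Theorem 5.

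## References

1. J. L. Kelly. A new interpretation of information rate. *Bell Syst. Tech. J.* 35:917, 1956.
2. E. Kussell and S. Leibler. Phenotypic diversity, population growth, and information in fluctuating environments. *Science* 309:2075, 2005.
3. M. C. Donaldson-Matasci, C. T. Bergstrom and M. Lachmann. The fitness value of information. *Oikos* 119:219, 2010.
4. O. Rivoire and S. Leibler. The value of information for populations in varying environments. *J. Stat. Phys.* 142:1124, 2011. arXiv:1010.5092.
5. T. J. Kobayashi and Y. Sughiyama. Individual sensing can gain more fitness than its information. arXiv:1712.09462.
6. O. Rivoire. Informations in models of evolutionary dynamics. arXiv:1504.07761.
7. A. Mayer, T. Mora, O. Rivoire and A. M. Walczak. Transitions in optimal adaptive strategies for populations in fluctuating environments. arXiv:1703.09780.
8. W. R. Ashby. *An Introduction to Cybernetics*. Chapman & Hall, 1956.
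9. E. Erkip and T. M. Cover. The efficiency of investment information. *IEEE Trans. Inf. Theory* 44:1026, 1998.
10. N. Tishby, F. C. Pereira and W. Bialek. The information bottleneck method. *Proc. 37th Allerton Conf.*, 1999.
11. V. Sachdeva, T. Mora, A. M. Walczak and S. E. Palmer. Optimal prediction with resource constraints using the information bottleneck. *PLoS Comput. Biol.* 17:e1008743, 2021.
12. S. E. Marzen and J. P. Crutchfield. Optimized bacteria are environmental prediction engines. *Phys. Rev. E* 98:012408, 2018.
13. A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21:163, 1975.
14. R. M. Gray and A. D. Wyner. Source coding for a simple network. *Bell Syst. Tech. J.* 53:1681, 1974.
15. E. Sula and M. Gastpar. The Gray–Wyner network and Wyner's common information for Gaussian sources. *IEEE Trans. Inf. Theory* 68, 2022.
16. L. Yu. Gray–Wyner and mutual information regions for doubly symmetric binary sources and Gaussian sources. *IEEE Trans. Inf. Theory* 69, 2023.
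17. P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory* 59:7071, 2013.
18. W. Löhr and N. Ay. On the generative nature of prediction. *Adv. Complex Syst.* 12:169, 2009.
19. A. S. Moffett and A. W. Eckford. Kelly bets and single-letter codes: optimal information processing in natural systems. arXiv:2104.14277.
20. H. Furstenberg and H. Kesten. Products of random matrices. *Ann. Math. Statist.* 31:457, 1960.
21. T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
22. C. Nair. Equivalent formulations of hypercontractivity using information measures. *Proc. Int. Zurich Seminar on Communications*, 2014.
23. K. Viswanatha, E. Akyol and K. Rose. The lossy common information of correlated sources. *IEEE Trans. Inf. Theory* 60:3238, 2014.
24. R. M. Gray. Information rates of autoregressive processes. *IEEE Trans. Inf. Theory* 16:412, 1970.
25. P. Haccou and Y. Iwasa. Optimal mixed strategies in stochastic environments. *Theor. Popul. Biol.* 47:212, 1995.
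26. M. H. Yassaee, A. Gohari and M. R. Aref. Channel simulation via interactive communications. *IEEE Trans. Inf. Theory* 61:2964, 2015.
27. S. Watanabe. Tight exponential strong converses for lossy source coding with side-information and distributed function computation. Preprint, 2025.
28. E. Nelson. The free Markoff field. *J. Funct. Anal.* 12:211, 1973.
29. U. Grenander and G. Szegő. *Toeplitz Forms and Their Applications*. University of California Press, 1958.
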